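\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PX}{\mathbf{P}_X}
\newcommand{\res}{\operatorname{res}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal number of Bregman prox-mappings and monotone subproblems for high-dimensional variational inequalities under the Minty condition}
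\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines how many rounds of subproblems are needed to solve a Lipschitz variational inequality on a compact convex set under the Minty condition, when the dimension is unrestricted. The operator is given explicitly. The set is accessible only through the subproblems, each of which may be an arbitrary maximal monotone variational inequality over that set. Bregman prox-mappings with adaptively chosen distances are a special case. After $K$ rounds, the optimal worst-case order is $1/K$ for the squared natural residual, $K^{-1/2}$ for the gap function, and $K^{-2/3}$ for the gap function when the operator is affine. The first lower bound already holds for minus the identity. All three hold for randomized methods that solve $M$ subproblems per round, in dimension $\mathcal{O}(K^6\ln(2KM))$, with ties between subproblem solutions broken adversarially. An anchored Bregman extragradient algorithm attains them, given exact operator values, the Lipschitz constant, and a smooth strongly convex distance generating function. Thus, as dimension-free bounds, the residual rate $\mathcal{O}(1/k)$ reported by Long, He and Huang is optimal, whereas their gap rate $\mathcal{O}(1/k)$ cannot be attained by any such method.
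\end{abstract}

\section{Introduction}

\noindent Let $X\subseteq\R^n$ be closed and convex, and let $F(x)=\mathbb{E}[f(x,\xi)]$ be the mean of a random operator. The variational inequality $\VI(F,X)$ asks for a point $x^*\in X$ with
\begin{equation}\label{eq:vi}
\ip{F(x^*)}{x-x^*}\ge0,\quad\forall x\in X.
\end{equation}
It models stationary points of stochastic programs and equilibria of games \cite{FP}. When $F$ is not monotone, a standard substitute for monotonicity is the Minty condition
\begin{equation}\label{eq:minty}
\ip{F(x)}{x-x^*}\ge0,\quad\forall x\in X.
\end{equation}

An algorithm for \eqref{eq:vi} has two costs. It samples the operator, and it solves subproblems over $X$, such as projections or Bregman prox-mappings. Variance-based methods spend many samples per iteration in order to solve few subproblems. We study the limit of this exchange: we make the operator completely known and ask how many subproblems are still necessary.

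\subsection{Extragradient schemes under the Minty condition}

\noindent The extragradient method of Korpelevich \cite{Kor} was carried over to Bregman distances by Nemirovski \cite{Nem04}. In terms of the prox-mapping $\PX$ recalled in Section \ref{sec:prelim}, it reads
\begin{equation}\label{eq:eg}
\left\{
\begin{array}{l}
x_{k+1/2}:=\PX(x_k,\gamma_kF(x_k)),\\
x_{k+1}:=\PX(x_k,\gamma_kF(x_{k+1/2})).
\end{array}
\right.
\end{equation}
Dang and Lan \cite{DL} analyzed \eqref{eq:eg} under \eqref{eq:minty}. For a Lipschitz operator and a smooth distance generating function, their results give the best-iterate rates $\mathcal{O}(1/k)$ for the squared natural residual and $\mathcal{O}(1/\sqrt k)$ for the gap function. Iusem et al.\ \cite{I17,I19} obtained the same residual rate for stochastic pseudomonotone problems by using growing mini-batches. Later work needs only one prox-mapping per iteration \cite{KLL}, or weakens the Minty and variance assumptions \cite{AKW,AK}, without improving this order. Anagnostides et al.\ \cite{AFSZ} gave an ellipsoid method whose cost is polynomial in $n$ and $\ln(1/\varepsilon)$, so polynomial lower bounds can only hold when the dimension grows.

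Long, He and Huang \cite{LHH} combined \eqref{eq:eg} with growing mini-batches and a line search. They report the iteration complexity $\mathcal{O}(1/\varepsilon)$ both for the squared natural residual and, on bounded sets, for the gap function \cite[Corollaries 4.1 and 4.2]{LHH}. In their experiments, changing the Bregman distance changes the final residual by many orders of magnitude. They also propose to accelerate the method by saving prox-mappings.

\subsection{General subproblems and lower bounds}

\noindent The freedom in \eqref{eq:eg} goes well beyond the choice of one distance. The distance can be adapted to $F$ and changed at every iteration. One can project onto the intersection of $X$ with a cutting plane \cite{SS}. One can also replace the gradient of the distance generating function by a monotone operator that is not a gradient \cite{BuC,VB}. In each case the subproblem is a monotone variational inequality over $X$.

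The lower bounds known to us do not limit this freedom. Those of \cite{NY,OX,CDHS} count evaluations of an unknown operator. So does the bound of Hinder et al.\ \cite{HSS} for quasar-convex functions, whose gradients satisfy \eqref{eq:minty}. Woodworth and Srebro \cite{WS} and Park and Ryu \cite{PR} treat Euclidean proximal and resolvent oracles for convex or monotone problems. In the lower bound of Dragomir et al.\ \cite{DTAB}, the adversary chooses the Bregman distance. The bounds in \cite{Lan,Gar} count calls to oracles that are cheaper than a projection. Finally, Abbaszadehpeivasti et al.\ \cite{AKZ} found the exact rate of one scheme built on convex subproblems, the difference-of-convex algorithm.

This leaves the following question. Can a better choice of Bregman distances, or of monotone subproblems of any kind, reduce the iteration complexity under the Minty condition? For a continuous operator that is monotone on $\R^n$, a single subproblem suffices. The answer therefore measures the cost of replacing monotonicity by \eqref{eq:minty}.

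\subsection{Contributions}

\noindent We answer this question for $L$-Lipschitz operators on sets of diameter at most $D$, in unrestricted dimension. A method knows $F$ and reaches $X$ only through $K$ rounds of monotone subproblems (Definitions \ref{def:sub} and \ref{def:method}). The optimal worst-case orders are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Operator & Squared natural residual & Gap function\\
\midrule
Lipschitz & $D^2/K$ & $LD^2/K^{1/2}$\\
Affine & $D^2/K$ & $LD^2/K^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent Here the residual is measured with a stepsize of order $1/L$ and a fixed smooth strongly convex distance generating function.

\begin{itemize}
\item We construct convex sets about which one round of monotone subproblems reveals only a bounded number of new directions. The subproblem operators need not be gradients, continuous, single-valued or well conditioned. The method may be randomized and may solve many subproblems in parallel.

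\item We prove the residual lower bound for $F(x)=-Lx$ (Theorem \ref{thm:res}). Hence no choice of distances, stepsizes or batch sizes improves the dimension-free residual rate of \cite{LHH}.

\item We prove both gap lower bounds (Theorem \ref{thm:gap}). They rule out a dimension-free gap rate $\mathcal{O}(1/k)$, even for noise-free linear operators with a unique solution.

\item We give a variant of \eqref{eq:eg} that attains every entry of the table with exact operator values and known $L$ (Theorem \ref{thm:upper}). For affine operators it improves the gap rate of \cite{DL}. The other upper bounds are already known.
\end{itemize}

Section \ref{sec:prelim} describes the model. Section \ref{sec:hard} builds and analyzes the hard instances. Section \ref{sec:rates} derives the lower and upper bounds, and Section \ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

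\noindent Throughout, $\|\cdot\|$ is the Euclidean norm, $\B$ is the closed unit ball and $\mathcal{N}_X$ is the normal cone of $X$. A distance generating function $s$ is continuously differentiable and $\alpha$-strongly convex on $X$, with $\Q$-Lipschitz gradient on $X$. We put $\kappa:=\Q/\alpha\ge1$. Its Bregman distance and prox-mapping are
$$V(x,z):=s(z)-s(x)-\ip{\nabla s(x)}{z-x},\qquad \PX(x,r):=\mathop{\rm argmin}_{z\in X}\{\ip rz+V(x,z)\},$$
so that $\frac\alpha2\|x-z\|^2\le V(x,z)\le\frac\Q2\|x-z\|^2$. For $x\in X$ and $\gamma>0$, the natural residual, the tangent residual and the gap function are
\begin{gather*}
R_\gamma(x):=\|x-\PX(x,\gamma F(x))\|,\qquad \res(x):=\operatorname{dist}\big(0,F(x)+\mathcal{N}_X(x)\big),\\
g(x):=\sup_{z\in X}\ip{F(x)}{x-z}.
\end{gather*}

\begin{assumption}\label{ass:main}
\begin{itemize}
\item[(i)] $X$ is nonempty, compact and convex with diameter at most $D$, and $F$ is $L$-Lipschitz on $\R^n$.
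\item[(ii)] Every solution $x^*$ of $\VI(F,X)$ satisfies \eqref{eq:minty}.
\end{itemize}
\end{assumption}

Part (ii) is the form of the Minty condition used in \cite[Assumption 3.2]{LHH}. Our upper bounds need it for only one solution.

\begin{definition}\label{def:sub}
A \emph{monotone subproblem} is specified by a maximal monotone operator $G:\R^n\rightrightarrows\R^n$. A \emph{valid reply} for $X$ is a pair $(z,v)$ such that
$$z\in X,\qquad v\in G(z),\qquad \ip v{y-z}\ge0,\quad\forall y\in X.$$
If no such pair exists, the valid reply is the symbol $\emptyset$.
\end{definition}

\begin{definition}\label{def:method}
A deterministic \emph{$(K,M)$-method} is given $n$, $L$, $D$, the whole operator $F$ and a point $x_0\in X$, but not $X$. In each of $K$ rounds it submits at most $M$ monotone subproblems, chosen as arbitrary functions of the earlier replies, and receives a valid reply to each. It then outputs a point of $\R^n$. The \emph{visited points} of a run are $x_0$, the points $z$ in the replies, and the output if it lies in $X$.

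A finite family $\{X^\omega\}_{\omega\in\Omega}$ of sets containing $x_0$ \emph{forces} an inequality if the following holds for every deterministic $(K,M)$-method. For at least nine tenths of the indices $\omega$, there is a run with valid replies for $X^\omega$ in which every visited point satisfies the inequality.
\end{definition}

\begin{remark}\label{rem:model}
\begin{itemize}
\item[(i)] Let $s$ be closed and convex on $\R^n$, and differentiable and strictly convex near $X$. Then $\PX(x,r)$ is obtained from $G=r-\nabla s(x)+\partial s$. Each subproblem may use a different $s$, with no restriction on its condition number. The model also contains linear minimization over $X$ and the implicit steps $G=F+L(\cdot-x)$. Under a constraint qualification, it contains the minimization of any known closed convex function over $X$, with additional known convex constraints.

\item[(ii)] If every submitted operator is single-valued and strictly monotone on $X$, as for prox-mappings, then the run is unique. Otherwise the adversary breaks ties.

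\item[(iii)] A randomized method is a random choice of a deterministic one. Suppose that a family forces an inequality. Averaging over $\omega$ shows that each randomized method has a set $X^\omega$ on which a run as above exists with (outer) probability at least $9/10$.
\end{itemize}
\end{remark}

We use three classical facts; see \cite[Chapter 2]{FP}, \cite[Chapters 20 and 23]{BC} and \cite{Hoe}, respectively.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(i)] If $H$ is continuous and $Y$ is nonempty, compact and convex, then $\VI(H,Y)$ has a solution. The solution is unique if $H$ is strictly monotone.
\item[(ii)] A maximal monotone operator $G$ has a closed graph. For $\eta>0$, its Yosida approximation $G_\eta:=\eta^{-1}(I-(I+\eta G)^{-1})$ is single-valued, monotone and Lipschitz on $\R^n$, and $G_\eta(z)\in G(z-\eta G_\eta(z))$.
\item[(iii)] If $u$ is uniform on $\{\pm m^{-1/2}\}^m$, $v\in\R^m$ is fixed and $\delta>0$, then $\mathbb{P}\big(\ip vu<-\delta\|v\|\big)\le e^{-m\delta^2/2}$.
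\end{itemize}
\end{lemma}

The three error measures are related as follows.

\begin{lemma}\label{lem:measures}
Let Assumption \ref{ass:main}(i) hold and let $x,y\in X$. Then
\begin{itemize}
\item[(i)] $\ip{F(x)}{x-y}\le\res(x)\|x-y\|$, and hence $g(x)\le D\res(x)$;
\item[(ii)] $x^+:=\PX(x,\gamma F(x))$ satisfies $\res(x^+)\le(L+\Q/\gamma)R_\gamma(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\nu\in\mathcal{N}_X(x)$ we have $\ip{F(x)}{x-y}\le\ip{F(x)+\nu}{x-y}$, which gives (i). By the optimality condition for $x^+$,
$$F(x^+)-F(x)+\gamma^{-1}\big(\nabla s(x)-\nabla s(x^+)\big)\in F(x^+)+\mathcal{N}_X(x^+).$$
Taking norms gives (ii).
\end{proof}

\section{Hard instances and their analysis}\label{sec:hard}

\noindent In this section we work at a fixed scale. The constants $L$ and $D$ are restored in Section \ref{sec:rates}.

\subsection{Construction}

\noindent Given $K,M\ge1$, set
\begin{equation}\label{eq:par}
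N:=K+1,\quad \rho_i:=\frac{1-i/N}{1400\sqrt N}\ \ (0\le i\le N),\quad \delta:=\frac{\rho_0}{5N^2},\quad m:=\Big\lceil\frac{2\ln(40N^2M)}{\delta^2}\Big\rceil .
\end{equation}
Then $\rho_N=0$ and $\rho_i-\rho_{i+1}=5N\delta$. The dimension is $n:=3Nm=\mathcal{O}(K^6\ln(2KM))$. We write $x\in\R^n$ as $N$ blocks $(a_j,b_j,d_j)\in(\R^m)^3$.

Fix a unit vector $e_1\in\R^m$. Let $\omega=(u_1,\dots,u_N,e_2,\dots,e_N)$ consist of independent uniform elements of $\{\pm m^{-1/2}\}^m$. Thus $\omega$ is uniform on a finite set $\Omega$. For $0\le k<N$, write $\omega_k:=(u_1,\dots,u_k,e_2,\dots,e_{k+1})$.

Let $W\in\{0,\sqrt N\}$. For $0\le i\le N$ define the parameter sets
$$T_i:=\big\{t=(c,w)\in[0,1]^N\times\R^N_+:\ \|w\|\le W,\ \ c_j=w_j=0\text{ for }j>i\big\}.$$
With the convention $c_0:=1$, let $\Lambda(t)\in\R^n$ be the affine function of $t$ whose $j$th block is
\begin{equation}\label{eq:Lambda}
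(c_ju_j,\ w_ju_j,\ r_je_j),\qquad r_j:=c_{j-1}+c_j+w_j .
\end{equation}
The feasible set is the last member of an increasing sequence of compact convex sets:
\begin{equation}\label{eq:X}
X_k:=\conv\bigcup_{i=0}^k\big(\Lambda(T_i)+\rho_i\B\big),\qquad X=X^\omega:=X_N .
\end{equation}
For $k<N$, the set $X_k$ depends only on $\omega_k$. Put $x_0:=\Lambda(0,0)$, which does not depend on $\omega$, and $x^*:=\Lambda(\mathbf 1,0)$. Both points belong to $X$.

We use three operators, none of which depends on $\omega$. With $W=0$ we take $F_0(x):=-x$. With $W=\sqrt N$ we take $F_1$ or $F_2$, where $F_i$ acts on each block by
\begin{equation}\label{eq:F}
(a,b,d)\mapsto\big(-2b,\ b+\Theta_i(a),\ -d\big),\qquad \Theta_1(a):=\Big(2+\frac1{8N}\Big)a,\quad \Theta_2(a):=6\big(a-\Pi(a)\big).
\end{equation}
Here $\Pi$ is the projection onto the ball of radius $1/2$ about the origin of $\R^m$. For a unit vector $u$ and $c\in[0,1]$ we have $\Theta_i(cu)=\vartheta_i(c)u$, where
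$$\vartheta_1(c)=\Big(2+\frac1{8N}\Big)c,\qquad \vartheta_2(c)=\max\{6c-3,0\}.$$
The operator $F_1$ is linear. Both $\Theta_i$ are $6$-Lipschitz, and $4\|b\|^2+(\|b\|+6\|a\|)^2\le41(\|a\|^2+\|b\|^2)$. Hence all three operators are $7$-Lipschitz. They also vanish at the origin.

\begin{remark}
\begin{itemize}
\item[(i)] Consecutive parameters $c_k$ and $c_{k+1}$ share only the direction $e_{k+1}$. To increase $c_{k+1}$, a subproblem must push along this hidden direction, which it can see only through the position of its own solution. The term $-d$ in \eqref{eq:F} pushes in exactly this way. Lemma \ref{lem:key} shows that a monotone operator cannot.

\item[(ii)] Chains of hidden random directions are a standard tool \cite{NY,WS,CDHS}. The decreasing radii $\rho_i$ play the role of the offsets in Nemirovski's parallel lower bound \cite{Nem94}. They stop a subproblem from exploiting small accidental correlations.
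\end{itemize}
\end{remark}

\subsection{The Minty condition and the error measures}

\noindent In this subsection $\omega$ is arbitrary, and $F$ is any of the three operators with its value of $W$. We first bound the effect of the balls in \eqref{eq:X}.

\begin{lemma}\label{lem:rep}
We have $X\subseteq4\sqrt N\,\B$. Every $x\in X$ can be written as $x=\Lambda(t)+p$ with $t=(c,w)\in T_N$ and $\|p\|\le\rho_0(1-c_N)$. For this representation,
\begin{equation}\label{eq:pert}
\big|\ip{F(x)}{x-y}-\ip{F(\Lambda(t))}{\Lambda(t)-y}\big|\le\frac{1-c_N}{16},\quad\forall y\in X.
\end{equation}
\end{lemma}

\begin{proof}
Write $x=\sum_{i=0}^N\lambda_i(\Lambda(t_i)+p_i)$ with convex weights $\lambda_i$, $t_i\in T_i$ and $\|p_i\|\le\rho_i$. Put $t=\sum\lambda_it_i$ and $p=\sum\lambda_ip_i$. Then $c_N\le\lambda_N$, so $\|p\|\le\rho_0(1-\lambda_N)\le\rho_0(1-c_N)$. Moreover,
$$\|\Lambda(t)\|^2=\|c\|^2+\|w\|^2+\|r\|^2\le N+N+9N,$$
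which gives $\|x\|\le4\sqrt N$. The left side of \eqref{eq:pert} is at most
$$\|F(x)\|\,\|p\|+7\|p\|\,\|\Lambda(t)-y\|\le84\sqrt N\,\|p\|,$$
and $84/1400<1/16$.
\end{proof}

\begin{proposition}\label{prop:minty}
We have $\ip{F(x)}{x-x^*}>0$ for all $x\in X\setminus\{x^*\}$. In particular, $x^*$ is the unique solution of $\VI(F,X)$, and Assumption \ref{ass:main}(ii) holds.
\end{proposition}

\begin{proof}
For $t\in T_N$, let $q(t):=\ip{F(\Lambda(t))}{\Lambda(t)-x^*}$ and $\sigma_j:=c_{j-1}+c_j$. The $j$th block of $x^*$ is $(u_j,0,2e_j)$. For $F_0$ we have $w=0$, so
$$q(t)=\sum_{j=1}^N\big[c_j(1-c_j)+\sigma_j(2-\sigma_j)\big].$$
For $F_i$ with $i\in\{1,2\}$, substituting $r_j=\sigma_j+w_j$ gives
\begin{align}
q(t)&=\sum_{j=1}^N\big[2w_j(1-c_j)+w_j(w_j+\vartheta_i(c_j))+r_j(2-r_j)\big]\nonumber\\
&=\sum_{j=1}^N\sigma_j(2-\sigma_j)+\sum_{j=1}^Nw_j\big[2(1-c_{j-1})+\vartheta_i(c_j)+2-4c_j\big].\label{eq:q}
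\end{align}
The function $\vartheta_i(c)+2-4c$ equals $2(1-c)+c/(8N)$ for $i=1$ and $\max\{2c-1,2-4c\}$ for $i=2$. In both cases it is nonnegative on $[0,1]$ and positive at $c=1$. Since $\sigma_j\ge c_{j-1}$ and $2-\sigma_j\ge1-c_j$, all three operators satisfy
\begin{equation}\label{eq:qlow}
q(t)\ge\sum_{j=1}^Nc_{j-1}(1-c_j)\ge\sum_{j=1}^N(c_{j-1}-c_j)=1-c_N .
\end{equation}

Now let $x=\Lambda(t)+p$ as in Lemma \ref{lem:rep}. By \eqref{eq:pert} and \eqref{eq:qlow}, $\ip{F(x)}{x-x^*}\ge\frac{15}{16}q(t)\ge0$. Suppose that $q(t)=0$. Then \eqref{eq:qlow} and $c_0=1$ give $c=\mathbf 1$ by induction, and so $p=0$. Also $w=0$, either because $W=0$ or by \eqref{eq:q}. Thus $x=x^*$, which proves the strict inequality.

Finally, $\VI(F,X)$ has a solution $x$ by Lemma \ref{lem:facts}(i). Every solution satisfies $\ip{F(x)}{x-x^*}\le0$, and hence equals $x^*$.
\end{proof}

We measure progress by the linear functional $\ell(x):=\ip{a_N}{u_N}$. The next lemma shows that the errors stay large until $\ell$ does.

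\begin{lemma}\label{lem:errors}
Let $x\in X$ and $\ell(x)\le3/8$. Then
\begin{itemize}
\item[(i)] $\res(x)\ge3/16$ for $F=F_0$;
\item[(ii)] $g(x)\ge N^{1/3}/16$ for $F=F_1$;
\item[(iii)] $g(x)\ge7\sqrt N/16$ for $F=F_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=\Lambda(t)+p$ as in Lemma \ref{lem:rep}. Then $c_N\le\ell(x)+\rho_0\le1/2$. Let $j_1\ge1$ be the first index with $c_{j_1}\le1/2$, so that $c_{j_1-1}>1/2$.

(i) Obtain $t'\in T_N$ from $t$ by adding $1/2$ to $c_{j_1}$, and let $y=\Lambda(t')$. At most three coefficients in \eqref{eq:Lambda} change, and each of them increases by $1/2$. Hence
$$\|x-y\|\le\frac{\sqrt3}{2}+\rho_0\le1,\qquad \ip{F_0(\Lambda(t))}{\Lambda(t)-y}\ge\frac{r_{j_1}}2\ge\frac14 .$$
Now apply \eqref{eq:pert} and Lemma \ref{lem:measures}(i).

For the other two parts, let $w'\ge0$ with $\|w'\|\le\sqrt N$, and let $y=\Lambda(\mathbf 1,w')\in X$. The $j$th block of $y-x^*$ is $(0,w_j'u_j,w_j'e_j)$. Therefore \eqref{eq:pert} gives, for $F=F_i$,
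\begin{equation}\label{eq:gaplow}
g(x)\ge q(t)+\sum_{j=1}^Nw_j'\big(c_{j-1}+c_j-\vartheta_i(c_j)\big)-\frac1{16}.
\end{equation}

(ii) Let $j_0\ge0$ be the last index below $j_1$ with $c_{j_0}\ge3/4$, and put $l:=j_1-j_0$. For $j_0<j\le j_1$ we have $c_{j-1}>1/2$ and $c_j<3/4$, so $q(t)\ge l/8$ by \eqref{eq:qlow}. Take $w_j'=\sqrt{N/l}$ for these indices and $w'_j=0$ for the others. The sum in \eqref{eq:gaplow} is then at least
$$\sqrt{N/l}\,\Big(c_{j_0}-c_{j_1}-\frac l{8N}\Big)\ge\frac18\sqrt{N/l}.$$
Since $\max\{l,\sqrt{N/l}\}\ge N^{1/3}$, we obtain $g(x)\ge N^{1/3}/8-1/16\ge N^{1/3}/16$.

(iii) Take $w'_{j_1}=\sqrt N$ and $w_j'=0$ otherwise. Since $\vartheta_2(c_{j_1})=0$, \eqref{eq:gaplow} gives $g(x)\ge\sqrt N/2-1/16\ge7\sqrt N/16$.
\end{proof}

\subsection{Analysis of the subproblems}

\noindent We now show that a round of subproblems advances by only one of the sets $X_k$. Put $\beta:=e^{-m\delta^2/2}$, so that $\beta\le1/(40N^2M)$ by \eqref{eq:par}. The following lemma is the main step. Its proof compares the true subproblem with a fictitious one in which the next hidden direction is replaced by a small ball.

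\begin{lemma}\label{lem:key}
Fix $k\in\{1,\dots,N-1\}$, a value of $\omega_{k-1}$, and a continuous strictly monotone $H:\R^n\to\R^n$. With conditional probability at least $1-3N\beta$, the solution of $\VI(H,X_k)$ also solves $\VI(H,X)$.
\end{lemma}

\begin{proof}
For a compact set $Y$, write $\psi(v,Y):=\min_{y\in Y}\ip vy$. A point $z\in Y$ solves $\VI(H,Y)$ exactly when $\ip{H(z)}z=\psi(H(z),Y)$. Let $A_j,B_j,E_j\in\R^n$ be the unit vectors whose only nonzero components are $a_j=u_j$, $b_j=u_j$ and $d_j=e_j$, respectively. Let $z$ solve $\VI(H,X_k)$ and put $v:=H(z)$. Both are functions of $\omega_k$.

\emph{Step 1: the direction $E_{k+1}$.} For $t\in T_k$ we have $\Lambda(t)=\Lambda'(t)+c_kE_{k+1}$, where $\Lambda'(t)$ depends only on $t$, $\omega_{k-1}$ and $u_k$. Define the compact convex set
$$X':=\conv\Big(X_{k-1}\cup\bigcup_{t\in T_k}\big(\Lambda'(t)+(\rho_k+\delta c_k)\B\big)\Big).$$
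For every $h\in\R^n$,
\begin{align*}
\psi(h,X_k)&=\min\Big\{\psi(h,X_{k-1}),\ \min_{t\in T_k}\big[\ip h{\Lambda'(t)}+c_k\ip h{E_{k+1}}\big]-\rho_k\|h\|\Big\},\\
\psi(h,X')&=\min\Big\{\psi(h,X_{k-1}),\ \min_{t\in T_k}\big[\ip h{\Lambda'(t)}-c_k\delta\|h\|\big]-\rho_k\|h\|\Big\}.
\end{align*}
Because $c_k\ge0$, it follows that
\begin{align}
\ip h{E_{k+1}}\ge-\delta\|h\|&\ \Longrightarrow\ \psi(h,X')\le\psi(h,X_k),\label{eq:cmp1}\\
\ip h{E_{k+1}}\le-\delta\|h\|&\ \Longrightarrow\ \psi(h,X_k)\le\psi(h,X').\label{eq:cmp2}
\end{align}
Let $z'$ solve $\VI(H,X')$ and put $v':=H(z')$. The vector $v'$ does not depend on $e_{k+1}$. By Lemma \ref{lem:facts}(iii), outside an event of probability at most $\beta$,
\begin{equation}\label{eq:vprime}
\ip{v'}{E_{k+1}}\ge-\delta\|v'\|.
\end{equation}
We claim that \eqref{eq:vprime} implies
\begin{equation}\label{eq:sign}
\ip v{E_{k+1}}\ge-\delta\|v\|,
\end{equation}
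even though $v$ does depend on $e_{k+1}$. If \eqref{eq:sign} fails, then \eqref{eq:cmp2} and \eqref{eq:cmp1} give
\begin{align*}
\ip vz&=\psi(v,X_k)\le\psi(v,X')\le\ip v{z'},\\
\ip{v'}{z'}&=\psi(v',X')\le\psi(v',X_k)\le\ip{v'}z.
\end{align*}
Adding these yields $\ip{H(z)-H(z')}{z-z'}\le0$. Strict monotonicity gives $z=z'$ and $v=v'$. Then \eqref{eq:sign} coincides with \eqref{eq:vprime}, a contradiction.

\emph{Step 2: the later directions.} The $3(N-k)-1$ vectors $A_j,B_j$ $(j>k)$ and $E_j$ $(j>k+1)$ are independent of $\omega_k$. By Lemma \ref{lem:facts}(iii), each has inner product at least $-\delta\|v\|$ with $v$, outside an event of probability at most $\beta$. Together with Step 1, this shows that with probability at least $1-3N\beta$,
\begin{equation}\label{eq:all}
\min\big\{\ip v{A_j},\ip v{B_j},\ip v{E_j}\big\}\ge-\delta\|v\|,\quad\forall j>k.
\end{equation}

\emph{Step 3: conclusion.} Assume \eqref{eq:all}. Given $t\in T_N$, obtain $\bar t\in T_k$ by setting $c_j=w_j=0$ for $j>k$. By \eqref{eq:Lambda}, $\Lambda(t)-\Lambda(\bar t)$ is a nonnegative combination of the vectors $A_j,B_j,E_j$ with $j>k$. Its coefficients sum to at most $\sum_{j>k}(3c_j+2w_j)\le5N$. Hence, for every $i>k$,
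$$\psi\big(v,\Lambda(T_i)+\rho_i\B\big)\ge\psi\big(v,\Lambda(T_k)\big)-(5N\delta+\rho_i)\|v\|\ge\psi\big(v,\Lambda(T_k)+\rho_k\B\big)\ge\psi(v,X_k).$$
Thus $\psi(v,X)=\psi(v,X_k)=\ip vz$, and $z$ solves $\VI(H,X)$.
\end{proof}

The probability in Lemma \ref{lem:key} does not involve any modulus of $H$. We can therefore pass to arbitrary maximal monotone operators by the classical Yosida approximation argument \cite{BCP}.

\begin{lemma}\label{lem:general}
Fix $k\in\{1,\dots,N-1\}$, a value of $\omega_{k-1}$, and a maximal monotone operator $G$. There is a reply that depends only on $\omega_k$, is either $\emptyset$ or a pair $(z,v)$ with $z\in X_k$, and is valid for $X$ with conditional probability at least $1-3N\beta$.
\end{lemma}

\begin{proof}
For $i\in\mathbb{N}$, the operator $H_i:=G_{1/i}+\frac1iI$ is continuous and strictly monotone. Let $z_i$ solve $\VI(H_i,X_k)$ and put $v_i:=G_{1/i}(z_i)$. Let $\Omega_i$ be the set of those $\omega$ extending $\omega_{k-1}$ for which $z_i$ solves $\VI(H_i,X)$.

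Since $\Omega$ is finite, there is a subsequence with two properties. First, $\Omega_i$ equals a fixed set $\Omega'$. Second, for each value of $\omega_k$, either $(z_i,v_i)$ converges or $\|v_i\|\to\infty$. This subsequence depends only on $G$ and $\omega_{k-1}$. Define the reply to be the limit $(z,v)$ in the convergent case and $\emptyset$ otherwise. By Lemma \ref{lem:key}, it suffices to show that the reply is valid for every $\omega\in\Omega'$.

For such $\omega$ we have
\begin{equation}\label{eq:yos}
v_i\in G(z_i-v_i/i),\qquad \ip{v_i+z_i/i}{y-z_i}\ge0,\quad\forall y\in X.
\end{equation}
In the convergent case, the limit is valid because the graph of $G$ is closed. In the other case, suppose that a valid pair $(\bar z,\bar v)$ exists. The monotonicity of $G$, the inequality $\ip{\bar v}{z_i-\bar z}\ge0$ and \eqref{eq:yos} with $y=\bar z$ give
$$\frac1i\ip{v_i-\bar v}{v_i}\le\ip{v_i-\bar v}{z_i-\bar z}\le\frac1i\ip{z_i}{\bar z-z_i}\le\frac{\|\bar z\|^2}{4i}.$$
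So $\{v_i\}$ is bounded, a contradiction. Hence $\emptyset$ is valid.
\end{proof}

\begin{theorem}\label{thm:info}
For either value of $W$ and any operator $F$ that does not depend on $\omega$, the family $\{X^\omega\}_{\omega\in\Omega}$ forces $\ell(x)\le1/8$.
\end{theorem}

\begin{proof}
Fix a deterministic $(K,M)$-method, and extend it arbitrarily to any histories on which it is undefined. In round $k$, answer its subproblems by the replies of Lemma \ref{lem:general}. By induction, the subproblems of round $k$ are functions of $\omega_{k-1}$, so the lemma applies. The output $\hat x$ is a function of $\omega_K$, and is therefore independent of $u_N$.

Let $\hat a$ be the component $a_N$ of $\hat x$. Outside an event of probability at most $(3NKM+1)\beta\le1/10$, all replies are valid and $\ip{\hat a}{u_N}\le\delta\|\hat a\|$. The point $x_0$ and the points in the replies lie in $X_{N-1}$, on which $\ell\le\rho_0\le1/8$. If $\hat x\in X$, then $\|\hat a\|\le1+\rho_0$ by Lemma \ref{lem:rep}, so $\ell(\hat x)\le2\delta\le1/8$.
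\end{proof}

\section{Convergence rate and complexity}\label{sec:rates}

\noindent We first rescale the instances to obtain the lower bounds, and then give an algorithm that matches them.

\subsection{Lower bounds}

\noindent Let $\zeta:=D/(8\sqrt N)$, $L_0:=1$ and $L_1:=L_2:=7$. Replace $X^\omega$ by $\zeta X^\omega$, $x_0$ by $\zeta x_0$, and $F_i$ by
\begin{equation}\label{eq:scale}
F(x):=\frac{L\zeta}{L_i}F_i(x/\zeta).
\end{equation}
By Lemma \ref{lem:rep} and Proposition \ref{prop:minty}, each rescaled problem satisfies Assumption \ref{ass:main}, has a unique solution, and has $\|F\|\le LD/2$ on its feasible set. The tangent residual is multiplied by $L\zeta/L_i$ and the gap function by $L\zeta^2/L_i$. A method for the rescaled sets yields a method for the original ones, since $G(\zeta\,\cdot)$ is maximal monotone whenever $G$ is. So the rescaled family forces $\ell(x/\zeta)\le1/8$.

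\begin{theorem}\label{thm:res}
Let $K,M\ge1$ and $L,D>0$, and let $F(x)=-Lx$. In a dimension $n=\mathcal{O}(K^6\ln(2KM))$, there is a finite family of sets, each satisfying Assumption \ref{ass:main} with a unique solution, that forces
$$\res(x)\ge\frac{LD}{43\sqrt{K+1}}\qquad\text{and}\qquad R_\gamma(x)\ge\frac{\gamma L}{\gamma L+\Q}\cdot\frac{D}{43\sqrt{K+1}}.$$
The second inequality holds simultaneously for all $\gamma>0$ and all distance generating functions used to define $R_\gamma$.
\end{theorem}

\begin{proof}
Use \eqref{eq:scale} with $i=0$, and let $x$ be feasible with $\ell(x/\zeta)\le1/8$. By Lemma \ref{lem:errors}(i), every feasible $y$ with $\|y-x\|\le\zeta/4$ satisfies
$$\res(y)\ge\frac{3L\zeta}{16}\ge\frac{LD}{43\sqrt N}.$$
Taking $y=x$ gives the first inequality. If $R_\gamma(x)>\zeta/4=D/(32\sqrt N)$, the second is immediate. Otherwise take $y=\PX(x,\gamma F(x))$ and apply Lemma \ref{lem:measures}(ii).
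\end{proof}

\begin{theorem}\label{thm:gap}
Let $K,M\ge1$ and $L,D>0$. In a dimension $n=\mathcal{O}(K^6\ln(2KM))$, there is a finite family of sets for which the following statements hold.
\begin{itemize}
\item[(i)] For some $L$-Lipschitz operator, the family forces
$$g(x)\ge\frac{LD^2}{1024\,(K+1)^{1/2}}.$$
\item[(ii)] For some linear operator of norm at most $L$, the family forces
$$g(x)\ge\frac{LD^2}{7168\,(K+1)^{2/3}}.$$
\end{itemize}
In both cases, every set in the family satisfies Assumption \ref{ass:main} with a unique solution.
\end{theorem}

\begin{proof}
Use \eqref{eq:scale} with $i=2$ for (i) and with $i=1$ for (ii). Multiply the bounds of Lemma \ref{lem:errors}(iii) and (ii) by $L\zeta^2/7=LD^2/(448N)$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Take $f(x,\xi)=F(x)$ and $L\ge1$. Then our instances satisfy Assumptions 2.1, 3.1 and 3.2 of \cite{LHH}. The line search of that paper accepts every trial stepsize below $\alpha/(\sqrt2L)$. So $k$ iterations of its Algorithm 1 form an $(\mathcal{O}(k),1)$-method, and all iterates are visited points. Theorem \ref{thm:res} shows that the order of \cite[Theorem 4.2]{LHH} is optimal. In particular, a single-projection variant can gain only a constant factor in the worst case.

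\item[(ii)] By Theorem \ref{thm:gap}, the complexity $\mathcal{O}(1/\varepsilon)$ in \cite[Corollary 4.1(i)]{LHH} cannot hold with a constant depending only on $L$, $D$, $\sup_X\|F\|$, $\alpha$, $\Q$ and the algorithm parameters. The estimate from which it is deduced, \cite[Theorem 4.1]{LHH}, contains terms that do not tend to zero with $k$.

\item[(iii)] The problem in Theorem \ref{thm:res} is the first-order condition for maximizing $\|x\|^2$ over $X$. The bound therefore applies to every sequential convex programming scheme that fits Definition \ref{def:method}, although the objective is known and the stationary point is unique.

\item[(iv)] Lin and Jordan \cite{LJ} obtain faster rates under \eqref{eq:minty} with higher-order methods. Their subproblems are regularized Taylor models of $F$, which need not be monotone. Theorem \ref{thm:gap}(ii) shows that no amount of smoothness gives a dimension-free gap rate better than $K^{-2/3}$ from monotone subproblems.
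\end{itemize}
\end{remark}

\subsection{Matching upper bounds}

\noindent The proof of Lemma \ref{lem:errors}(ii) balances two terms. One grows with the spread of the transition in $c$, and the other decreases with it. The following algorithm makes the same trade by averaging over a short epoch whose iterates stay near an anchor. Its inner step is a composite mirror-prox step \cite{HJN}. Restarting and averaging over short epochs is familiar from nonconvex minimization \cite{LL,CMO}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1 (Anchored Bregman extragradient algorithm with restarts)}

\smallskip
\textbf{Step 0:} Take $x_0\in X$ and an integer $J\ge1$. Set $\gamma:=\alpha/(2L)$, $\mu:=1/(2J)$ and $\bar x:=x_0$.

\smallskip
\textbf{Step 1:} Run $J^2$ epochs. In each epoch, put $z_0:=\bar x$ and compute, for $i=0,\dots,2J-1$,
\begin{align*}
y_i&:=\mathop{\rm argmin}_{z\in X}\big\{\gamma\ip{F(z_i)}z+V(z_i,z)+\mu V(\bar x,z)\big\},\\
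z_{i+1}&:=\mathop{\rm argmin}_{z\in X}\big\{\gamma\ip{F(y_i)}z+V(z_i,z)+\mu V(\bar x,z)\big\},\\
S_i&:=\|z_i-y_i\|^2+\|y_i-z_{i+1}\|^2+J^{-1}\|y_i-\bar x\|^2 .
\end{align*}
Record $S:=\sum_iS_i$. The anchor $\bar x$ of the next epoch is $z_{2J}$.

\smallskip
\textbf{Step 2:} Select an epoch with the smallest $S$. In that epoch, let $i^*$ minimize $\|z_i-y_i\|$, and let $j\in\{J+1,\dots,2J\}$ minimize $\|z_j-\bar x\|$. Return $z_{i^*}$, $y_{i^*}$ and
$$\hat x:=\sum_{i<j}\lambda_iy_i,\qquad \lambda_i:=\frac{(1+\mu)^i}{\sum_{l<j}(1+\mu)^l}.$$
}}
\medskip

Each minimization in Step 1 is one prox-mapping. For example,
$$y_i=\PX\Big(z_i,\ \frac{\gamma F(z_i)+\mu(\nabla s(z_i)-\nabla s(\bar x))}{1+\mu}\Big).$$
So Algorithm 1 uses $K=4J^3$ prox-mappings and the same number of operator values.

\begin{lemma}\label{lem:epoch}
Let Assumption \ref{ass:main}(i) hold and put $\pi_i:=(1+\mu)^i$. In every epoch, for all $j\in\{1,\dots,2J\}$ and $z\in X$,
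\begin{equation}\label{eq:epoch}
\sum_{i<j}\pi_i\Big(\gamma\ip{F(y_i)}{y_i-z}+\frac\alpha4S_i\Big)\le\pi_j\big(V(\bar x,z)-V(z_j,z)\big).
\end{equation}
\end{lemma}

\begin{proof}
Each objective $\phi$ in Step 1 differs from $(1+\mu)s$ by an affine function. Its minimizer $y$ therefore satisfies $\phi(y)+(1+\mu)V(y,z)\le\phi(z)$ for all $z\in X$. Apply this to $y_i$ with the comparison point $z_{i+1}$, and to $z_{i+1}$ with the comparison point $z$. Adding the two inequalities gives
\begin{align*}
&\gamma\ip{F(y_i)}{y_i-z}+\gamma\ip{F(z_i)-F(y_i)}{y_i-z_{i+1}}+V(z_i,y_i)+(1+\mu)V(y_i,z_{i+1})+\mu V(\bar x,y_i)\\
&\qquad\le V(z_i,z)+\mu V(\bar x,z)-(1+\mu)V(z_{i+1},z).
\end{align*}
Since $\gamma L=\alpha/2$, the second term is at least $-\frac\alpha4(\|z_i-y_i\|^2+\|y_i-z_{i+1}\|^2)$. Put $\Delta_i:=V(z_i,z)-V(\bar x,z)$. Strong convexity then yields
$$\gamma\ip{F(y_i)}{y_i-z}+\frac\alpha4S_i\le\Delta_i-(1+\mu)\Delta_{i+1}.$$
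Multiply by $\pi_i$, sum over $i<j$, and use $\Delta_0=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:main}(i) hold, and let some $x^*\in X$ satisfy \eqref{eq:minty}. After $K=4J^3$ prox-mappings, the points returned by Algorithm 1 satisfy:
\begin{itemize}
\item[(i)] $R_\gamma(z_{i^*})\le6\kappa^{3/2}D/\sqrt K$ and $g(y_{i^*})\le14\kappa^{3/2}LD^2/\sqrt K$, provided that $i^*$ in Step 2 is taken to minimize $S_i$ in place of $\|z_i-y_i\|$;
\item[(ii)] if $F$ is affine, then $g(\hat x)\le99\kappa^{3/2}LD^2/K^{2/3}$.
\end{itemize}
\end{theorem}

From now on, $i^*$ is chosen as in part (i). This choice does not affect $\hat x$.

\begin{proof}
We have $1\le\pi_i<3$ for $0\le i\le2J$. Taking $z=x^*$ and $j=2J$ in \eqref{eq:epoch} and using \eqref{eq:minty}, we get
$$\frac\alpha4S\le3\big(V(\bar x,x^*)-V(z_{2J},x^*)\big)$$
in every epoch. The right sides telescope, and $V(x_0,x^*)\le\Q D^2/2$. Hence the selected epoch satisfies
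\begin{equation}\label{eq:S}
S\le\frac{6\kappa D^2}{J^2}.
\end{equation}

(i) Write $i=i^*$. Then $S_i\le S/(2J)\le12\kappa D^2/K$. Moreover, $\|z_i-y_i\|\le\sqrt{S_i}$ and $\mu\|y_i-\bar x\|\le\frac12\sqrt{S_i}$. Put $h:=\mu(\nabla s(y_i)-\nabla s(\bar x))$, so that $\|h\|\le\frac\Q2\sqrt{S_i}$. The optimality condition for $y_i$ is
\begin{equation}\label{eq:opt}
-\gamma F(z_i)+\nabla s(z_i)-\nabla s(y_i)-h\in\mathcal{N}_X(y_i).
\end{equation}
The point $y^+:=\PX(z_i,\gamma F(z_i))$ satisfies the same inclusion with $y^+$ in place of $y_i$ and with $h=0$. The monotonicity of $\mathcal{N}_X$ and the strong convexity of $s$ give $\alpha\|y_i-y^+\|\le\|h\|$. Therefore
$$R_\gamma(z_i)\le\Big(1+\frac\kappa2\Big)\sqrt{S_i}\le\frac{6\kappa^{3/2}D}{\sqrt K}.$$
From \eqref{eq:opt} we also obtain
$$\res(y_i)\le\Big(L+\frac\Q\gamma\Big)\|z_i-y_i\|+\frac{\|h\|}\gamma\le(1+3\kappa)L\sqrt{S_i}\le\frac{14\kappa^{3/2}LD}{\sqrt K}.$$
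Lemma \ref{lem:measures}(i) now gives the bound on $g(y_i)$.

(ii) The definition of $S_i$ gives $\sum_i\|y_i-\bar x\|^2\le JS$ and $\|z_{i+1}-\bar x\|^2\le2JS_i$. The index $j$ is the best of $J$ candidates, so $\|z_j-\bar x\|^2\le2S$. Since $\lambda_i\le3/J$,
\begin{equation}\label{eq:var}
\sum_{i<j}\lambda_i\|y_i-\hat x\|^2\le\sum_{i<j}\lambda_i\|y_i-\bar x\|^2\le3S.
\end{equation}
For every $z\in X$,
$$V(\bar x,z)-V(z_j,z)=\ip{\nabla s(z_j)-\nabla s(\bar x)}{z-\bar x}-V(z_j,\bar x)\le\Q D\sqrt{2S}.$$
Insert this into \eqref{eq:epoch} and divide by $\gamma\sum_{i<j}\pi_i\ge\gamma J$. This yields
\begin{equation}\label{eq:avg}
\sum_{i<j}\lambda_i\ip{F(y_i)}{y_i-z}\le\frac{6\kappa LD\sqrt{2S}}J.
\end{equation}
As $F$ is affine, $F(\hat x)=\sum_{i<j}\lambda_iF(y_i)$, and so
$$\ip{F(\hat x)}{\hat x-z}=\sum_{i<j}\lambda_i\ip{F(y_i)}{y_i-z}-\sum_{i<j}\lambda_i\ip{F(y_i)-F(\hat x)}{y_i-\hat x}.$$
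By \eqref{eq:S}, \eqref{eq:var} and \eqref{eq:avg},
$$g(\hat x)\le\frac{6\kappa LD\sqrt{2S}}J+3LS\le\frac{39\kappa^{3/2}LD^2}{J^2}.$$
Substituting $J=(K/4)^{1/3}$ gives the claim.
\end{proof}

The two subsections combine into the following complexity statement.

\begin{cor}
Consider problems satisfying Assumption \ref{ass:main} in all dimensions, and fix any $M\ge1$. Define $R_\gamma$ with $s=\frac12\|\cdot\|^2$ and $\gamma=1/(2L)$. Let $K(\varepsilon)$ be the least $K$ for which some randomized $(K,M)$-method outputs a feasible point of error at most $\varepsilon$ with probability at least $1/2$, on every such problem and for all valid replies. As $\varepsilon\to0$, up to absolute constant factors:
\begin{itemize}
\item[(i)] for the error $R_\gamma^2$, $K(\varepsilon)=\Theta(D^2/\varepsilon)$, both for Lipschitz and for affine operators;
\item[(ii)] for the error $g$, $K(\varepsilon)=\Theta\big((LD^2/\varepsilon)^2\big)$ for Lipschitz operators;
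\item[(iii)] for the error $g$, $K(\varepsilon)=\Theta\big((LD^2/\varepsilon)^{3/2}\big)$ for affine operators.
\end{itemize}
\end{cor}

\begin{proof}
The lower bounds follow from Theorems \ref{thm:res} and \ref{thm:gap} and Remark \ref{rem:model}(iii). The upper bounds follow from Theorem \ref{thm:upper} with $\kappa=1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

\noindent We have determined the dimension-free iteration complexity of Lipschitz and affine variational inequalities under the Minty condition, when the operator is known and the compact feasible set is reached through monotone subproblems. In this model, adaptive Bregman distances, general monotone subproblems, randomization and parallel calls gain at most a constant factor over Euclidean projections. The results concern the number of rounds, and give no lower bound on the number of samples.

Two questions remain open. Our subproblems involve one copy of $X$ each, and the proof of Lemma \ref{lem:key} does not cover subproblems that couple several copies, such as convex-concave games on $X\times X$. Also, we have not tried to minimize the dimension, and it would be of interest to find the smallest $n$ for which the three rates are optimal.

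\end{document}
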